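# Noise-Blind $l_p$ Minimization with Partially Known Support: The Exact Order of the Worst-Case Error for Gaussian Matrices and Small $p$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In compressed sensing, $l_p$ minimization with $p<1$ is often run with an equality constraint, although the measurements or the matrix are perturbed. The worst-case noise amplification of its global minimizers is determined here up to constant factors, when part of the support is known. The matrix is Gaussian with proportionally growing dimensions, and $p$ is small and fixed.

Let $n$ be the number of measurements minus the size of the known set. Let $\kappa n$ be the number of unknown support elements, with $\kappa\le\kappa_0<1/2$, and let $H$ be the entropy, divided by $n$, of a choice of $n$ columns outside the known set. The amplification is of the order of the common value in
$$\eta^{-1}\exp(H/\eta)=\big((1-\kappa)/(1-2\kappa-\eta)\big)^{1/p}.$$
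For $\kappa=0$, in particular when the whole support is known, this order is $p^{-1/4}\exp\sqrt{H/p}$. The growth law changes at $\kappa\approx\sqrt p$. If the known set is nonempty, the same quantity governs small worst-case matrix perturbations. In contrast, for a fixed signal, fixed noise and an independent Gaussian matrix perturbation, the error constant does not depend on $p$.

**Key words:** Compressed sensing, $l_p$ minimization, partially known support, perturbation, unknown noise level, Gaussian matrix

# CHAPTER 1
# INTRODUCTION

Compressed sensing (CS) recovers a sparse signal $x\in\mathbb R^N$ from $M<N$ measurements $y=\Phi x+e$. The decoder may know a set $T$ containing part of the support of $x$. It may also have only an inexact copy $A=\Phi+E$ of the matrix.

İnce [1] studied both situations for $l_p$ minimization with $p<1$. The theorems of [1] use a constraint $\|y-Az\|_2\le\epsilon$ whose radius covers the total perturbation. Many of the simulations in [1], however, use
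$$\min\|z_{T^c}\|_p^p\quad\text{subject to}\quad Az=y,\tag{1.1}$$
with $p$ as small as $0.01$. This program needs no estimate of $e$ or $E$, and it performs well on random data.

This raises a question. *How much can (1.1) amplify a perturbation when $p$ is small, and how much of this amplification is removed by knowing the support?*

For Gaussian matrices with proportional dimensions, it turns out that knowing the support reduces the exponent from order $1/p$ to order $1/\sqrt p$, and no further.

## 1.1 Motivation and Outline

Chapter 2 reviews earlier work. Chapter 3 gives matching upper and lower bounds for additive noise. Chapter 4 treats perturbations of the matrix. It also shows that the growth in $1/p$ is absent for independent perturbations, which are the kind simulated in [1]. An estimate for nearly square submatrices is derived in Appendix A.

# CHAPTER 2
# COMPRESSED SENSING UNDER PERTURBATIONS

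## 2.1 Recovery With a Known Noise Level

Vaswani and Lu [2] proposed minimizing the $l_1$ norm outside a known set, and Jacques [3] proved the stability of this method. Herman and Strohmer [4] bounded the error of $l_1$ minimization with a perturbed matrix. İnce [1] extended both analyses to $p<1$. Without noise, decreasing $p$ can only help the recovery of all sparse signals. Wang, Xu and Tang [5] computed the corresponding Gaussian thresholds as $M/N\to1$.

## 2.2 Recovery With an Unknown Noise Level

Wojtaszczyk [6] showed that equality-constrained $l_1$ minimization is robust for Gaussian matrices. His argument represents the noise as the image of a small vector, an idea which is also used in Section 3.4. Other ensembles were treated by Brugiapaglia and Adcock [7] and by Krahmer, Kümmerle and Rauhut [8]. The closest result for $p<1$ is due to Saab and Yılmaz.

**Theorem 2.2.1.** [9, Theorem 2.14] *Let $\Phi$ be a normalized Gaussian matrix with $N\ge M\log^2M$, and let $A=\Phi$, $T=\emptyset$ and $k\le c_1M/\log(N/M)$. With probability at least $1-3\exp(-c_2M)$, for all $x$ and $e$ the solution $\hat x$ of (1.1) obeys*
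$$\|\hat x-x\|_2\le C_p\big(\|e\|_2+k^{1/2-1/p}\|x-x_k\|_p\big),$$
*where $x_k$ is the best $k$-term approximation of $x$. The constants may depend on $p$.*

We know of no published result that determines the order of such a constant in $p$. The results below do so for bounded $N/M$, a different range of dimensions from that of Theorem 2.2.1.

## 2.3 Ill-Conditioned Submatrices

Rademacher and Shu [10] showed that a rectangular Gaussian matrix has exponentially ill-conditioned square submatrices. Shmalo [11] found the exponential rate. Wen, Häggblom and Yang [12] treated other distributions and a sublinear number of surplus vectors. The problem here requires submatrices that fall short of being square by a fixed fraction, with an estimate that is sharp up to a constant factor.

# CHAPTER 3
# WORST-CASE NOISE WITH PARTIALLY KNOWN SIGNAL SUPPORT

## 3.1 Notations and Symbols

The matrix $\Phi$ has independent $\mathcal N(0,1/M)$ entries. The set $T$ is deterministic and may be empty. Put
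$$s=|T|,\qquad n=M-s,\qquad D=N-s,\qquad \Sigma=\{x:\|x_{T^c}\|_0\le k\}.$$
Throughout, $M\to\infty$ with
$$s\le\theta M,\qquad D/n\to\gamma,\qquad k/n\to\kappa\le\kappa_0,\tag{3.1}$$
where $\theta<1$, $1<\gamma<\infty$ and $\kappa_0<1/2$.

The positive constants $c,C,p_0,\eta_0$ and their numbered versions depend only on $\theta,\gamma,\kappa_0$. In particular, **they do not depend on $p$ or $\kappa$**. The values of $c$ and $C$ may change from line to line. "With high probability" means with probability tending to one as $M\to\infty$, with $p$ fixed.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $z_1^*\ge z_2^*\ge\cdots$ are the ordered magnitudes of the entries of $z$. We write $f\asymp g$ when $cg\le f\le Cg$, and $\log_+=\max(\log,0)$.

Define
$$H=\gamma\log\gamma-(\gamma-1)\log(\gamma-1)=\lim\frac1n\log\binom Dn ,$$
and define $\eta\in(0,1-2\kappa)$ and $\Gamma$ by
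$$\Gamma=\frac1\eta\exp\frac H\eta=\Big(\frac{1-\kappa}{1-2\kappa-\eta}\Big)^{1/p}.\tag{3.2}$$
The first expression decreases from infinity and the second increases to infinity, so the solution is unique. The first is at most $\exp((H+1)/\eta)$ and the second is at least $\exp(\eta/p)$. Hence
$$\eta\le\sqrt{(H+1)p}.\tag{3.3}$$
In particular $\Gamma\to\infty$ as $p\to0$, uniformly in $\kappa$.

## 3.2 The Error Bound Noise Constant

Let $\Lambda_p$ be the smallest number such that
$$\|\hat x-x\|\le\Lambda_p\|e\|$$
for all $x\in\Sigma$, all $e$, and all global minimizers $\hat x$ of (1.1) with $A=\Phi$ and $y=\Phi x+e$.

**Theorem 3.2.1.** *Assume (3.1) and fix $0<p\le p_0$. With high probability,*
$$c\,\Gamma\le\Lambda_p\le C\,\Gamma .$$

The two bounds are proved in Sections 3.4 and 3.5. The size of $\Gamma$ is as follows.

**Corollary 3.2.1.** *Let $R=(1-\kappa)/(1-2\kappa)$ and $p\to0$.*

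*(a) Uniformly in $\kappa\in[0,\kappa_0]$,*
$$\log\Gamma=(1+o(1))\,\frac{\log R+\sqrt{\log^2R+4Hp}}{2p}.$$

*(b) If $\kappa=0$, then $\Gamma\asymp p^{-1/4}\exp\sqrt{H/p}$.*

*(c) If $\kappa>0$ is fixed, then $\Gamma\asymp R^{1/p}$, with constants that here also depend on $\kappa$.*

*Proof.* Put $L=\log\Gamma$. By (3.2) and (3.3),
$$L=\frac H\eta+\log\frac1\eta,\qquad pL=\log R+\frac{\eta}{1-2\kappa}+O(\eta^2).$$
Thus $\eta L=H+o(1)$, and $pL^2-L\log R=(H+o(1))/(1-2\kappa)$. Solving this quadratic gives (a). The factor $1-2\kappa$ can be dropped because $p\kappa\le p\log R\le\sqrt p\,(\log^2R+p)$.

For (b), put $L_0=\sqrt{H/p}$. Then $L\sim L_0$ and $\eta=pL+O(p)$, so the first equation becomes
$$(L-L_0)(1+L_0/L)=\tfrac12\log(1/p)+O(1).$$
Hence $L-L_0=O(\log(1/p))$. Substituting this back gives $L=L_0+\frac14\log(1/p)+O(1)$.

For (c), the bound $L\ge p^{-1}\log R$ gives $\eta=O(p)$. Therefore $L=p^{-1}\log R+O(1)$. □

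**Remark 3.2.1.** For $\kappa\gg\sqrt p$ we have $\log\Gamma\sim p^{-1}\log R$, and for $\kappa\ll\sqrt p$ we have $\log\Gamma\sim\sqrt{H/p}$. Further support information therefore stops improving the leading exponent once far fewer than $\sqrt p\,n$ elements remain unknown.

**Remark 3.2.2.** Part (b) includes $k=0$, where least squares on $T$ has a bounded noise constant. The growth is thus caused by the decoder.

**Remark 3.2.3.** The two sides of (3.2) have the following meaning. The first is the largest factor by which a vector with $(1-\eta)n$ nonzero entries outside $T$ can exceed its image. The second is the largest factor for which the $\eta n$ saved entries still make such an error cheaper in $l_p$.

## 3.3 Properties of the Measurement Matrix

The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2\exp(-t^2/2)$ [13]. Hence, with high probability, all singular values of $\Phi$ and of $\Phi_T$ lie in $[c,C]$.

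Let the columns of $Q$ be an orthonormal basis of $\operatorname{range}(\Phi_T)^\perp$, chosen as a function of $\Phi_T$. The $n\times D$ matrix
$$B=\sqrt{M/n}\;Q^{\top}\Phi_{T^c}$$
has independent $\mathcal N(0,1/n)$ entries and is independent of $\Phi_T$. With high probability $\|B\|\le C$, and every $v\in\mathbb R^N$ satisfies
$$\|Bv_{T^c}\|\le C\|\Phi v\|,\qquad \|v\|\le C(\|\Phi v\|+\|v_{T^c}\|).\tag{3.4}$$

Write $\sigma_d(B)=\min_{|S|=d}\sigma_{\min}(B_S)$. The following lemma is proved in Appendix A.

**Lemma 3.3.1.** *There is $\eta_0\le1/4$ such that, for every fixed $\eta\in(0,\eta_0]$ and $d=\lceil(1-\eta)n\rceil+3$, with high probability*
$$c\,\eta\exp(-H/\eta)\le\sigma_d(B)\le C\,\eta\exp(-H/\eta).$$
*The constants do not depend on $\eta$.*

Taking $\eta=\eta_0$ and using (3.4) gives
$$\|\Phi v\|\ge c\|v\|\quad\text{whenever}\quad\|v_{T^c}\|_0\le3n/4.\tag{3.5}$$

The next lemma says that approximate solutions of a Gaussian system have about $n$ entries of full size, on a logarithmic average.

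**Lemma 3.3.2.** *Let $G$ be distributed as $B$, and let $\omega\ge1$. There is $C_\omega$, depending only on $\omega$ and $\gamma$, with the following property for large $n$. Fix $a\in\mathbb R^D$, $b\in\mathbb R^n$, $\mu>0$ and $\tau\in(0,1)$. Outside an event of probability at most $(3+\log_2(1/\tau))\exp(-\omega n)$, we have $\|G\|\le C_\omega$, and for every $u$ with*
$$\mu\sqrt n\le\|u\|\le2\mu\sqrt n,\qquad\|Gu-b\|\le\tau\mu\sqrt n,$$
*the vector $z=a+u$ obeys*
$$\sum_{i=1}^n\log_+\frac1{\max(z_i^*/\mu,\tau)}\le C_\omega n.\tag{3.6}$$
*If $\tau=\exp(-1/p)$ with $0<p<1$, then also, for every set $K$ with $|K|\le n$,*
$$\|z\|_p^p\ge\sum_{i\in K}\max(|a_i|,\mu)^p+\mu^p\,(n-|K|-C_\omega pn).\tag{3.7}$$

*Proof.* By scaling, assume $\mu=1$. In this proof constants may depend on $\omega$. By [13], $\|G\|\le C$ outside an event of probability $2\exp(-\omega n)$.

Let $m$ be the product of the probability measures
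$$m_i=\frac13\Big(\delta_{-a_i}+\frac{\mathbf 1_{|t+a_i|\le1}}{4|t+a_i|^{1/2}}\,dt+\frac{dt}{\pi(1+t^2)}\Big).$$
Consider the radii $\rho=2^j\tau$, $j\ge0$, that are at most $\rho_0=\frac12\sqrt{n/D}$. For each of them put
$$V_\rho=\{u':\|u'\|\ge\sqrt n/2,\ \|Gu'-b\|\le C'\rho\sqrt n\}.$$
The constant $C'$ is chosen so that, when $\|G\|\le C$, the set $V_\rho$ contains the box $u+[-\rho,\rho]^D$ for every $u$ as in the statement.

For fixed $u'$ with $\|u'\|\ge\sqrt n/2$, the density of $Gu'$ is at most one. Hence $\mathbb E\,m(V_\rho)\le(C\rho)^n$. By Markov's inequality, after enlarging $C$,
$$m(V_\rho)\le(C\rho)^n$$
outside an event of probability $\exp(-\omega n)$. Assume this for all the radii, of which there are at most $1+\log_2(1/\tau)$.

If $\max(z_{n+1}^*,\tau)>\rho_0/2$, then (3.6) is immediate. Otherwise let $\rho$ be the smallest radius that is at least $\max(z_{n+1}^*,\tau)$. Put $J=\{i:|z_i|>\rho\}$, so that $|J|\le n$. The three parts of $m_i$ give, respectively,
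$$m_i([u_i-\rho,u_i+\rho])\ge\begin{cases}1/3,&|z_i|\le\rho,\\ c\rho|z_i|^{-1/2},&\rho<|z_i|\le1,\\ c\rho/(1+u_i^2),&|z_i|>1.\end{cases}$$
Multiply these bounds, use $\prod(1+u_i^2)\le\exp(4n)$, and compare with the bound on $m(V_\rho)$. This gives
$$(n-|J|)\log\frac1\rho+\frac12\sum_{i\in J}\log_+\frac1{|z_i|}\le Cn.$$
Since $\max(z_i^*,\tau)\ge\rho/2$ for all $i\le n$, (3.6) follows.

Now let $\tau=\exp(-1/p)$. Then $\min(t,1)^p\ge1-p\log_+(1/\max(t,\tau))$ for all $t\ge0$. Therefore
$$\sum_i\min(|z_i|,1)^p\ge n-Cpn.$$
For $i\in K$, concavity gives
$$|z_i|^p-\min(|z_i|,1)^p=\max(|z_i|,1)^p-1\ge\max(|a_i|,1)^p-p|u_i|-1.$$
For the other indices the left side is nonnegative. Summing, and using $\sum_{i\in K}|u_i|\le2n$, proves (3.7). □

In the rest of Chapters 3 and 4, $\eta$ is given by (3.2) and $d=\lceil(1-\eta)n\rceil+3$. By (3.3) we may choose $p_0$ so that $\eta\le\eta_0$ and $1-2\kappa-\eta\ge c$. Lemma 3.3.1 then reads
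$$\sigma_d(B)\asymp1/\Gamma.$$

Two elementary facts will be used. First, for any given constant $C$, small $p_0$ and large $n$,
$$\Big(\frac{n-k\pm Cpn}{d-2k\pm Cpn}\Big)^{1/p}\asymp\Gamma,\tag{3.8}$$
because $(1+O(p))^{1/p}\asymp1$. Second, if $\|u\|_0\le j\le n$ and $\|u\|\le C\lambda\sqrt n$, then Hölder's inequality and $j^{1-p/2}n^{p/2}\le j+pn/2$ give
$$\|u\|_p^p\le\lambda^p(j+C'pn).\tag{3.9}$$

## 3.4 Derivation of the Upper Bound

A perturbed matrix is allowed here for later use. The case $E=0$ is the upper bound of Theorem 3.2.1.

**Proposition 3.4.1.** *With high probability, for all $E$ with $\|E\|\le c/\Gamma$, all $x\in\Sigma$ and all $e$, every minimizer of (1.1) with $A=\Phi+E$ and $y=\Phi x+e$ obeys*
$$\|\hat x-x\|\le C\Gamma\|e-Ex\|.$$

*Proof.* Put $h=\hat x-x$, so that $Ah=e-Ex$. Set $\nu=\|Ah\|/\sqrt n$ and $\lambda=\|h_{T^c}\|/\sqrt n$. Since $\|\Phi h\|\le\nu\sqrt n+\|E\|\|h\|$ and $\|E\|$ is small, (3.4) gives
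$$\|h\|\le C(\nu+\lambda)\sqrt n.\tag{3.10}$$
It remains to show that $\lambda\le C\Gamma\nu$.

Choose $K\subset T^c$ of size $k$ containing the support of $x_{T^c}$, and let $F=(T\cup K)^c$. As $\|E\|$ is small, $A$ also satisfies (3.5) and has its singular values in $[c,C]$.

*A feasible point.* Let $w$ be a basic minimizer of $\|w_F\|_1$ subject to $Aw=Ah$. The columns of $A$ indexed by $T\cup K\cup\operatorname{supp}w$ are then independent, so $\|w_F\|_0\le n-k$. Comparison with the solution of least Euclidean norm gives $\|w_F\|_1\le Cn\nu$.

Delete the $\lfloor n/4\rfloor$ largest entries of $w_F$. The resulting vector $w'$ has $\|w'\|\le C\nu\sqrt n$, and (3.5) for $A$ applies to $w-w'$. Together with Hölder's inequality this gives
$$\|w\|\le C\nu\sqrt n,\qquad\|w_F\|_p^p\le(n-k)(C\nu)^p.\tag{3.11}$$
The vector $x+w$ is feasible, and therefore
$$\|\hat x_{T^c}\|_p^p\le\|(x+w)_K\|_p^p+(n-k)(C\nu)^p.\tag{3.12}$$
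The triangle inequality for $\|\cdot\|_p^p$ now yields
$$\|h_F\|_p^p\le\|(h-w)_K\|_p^p+(n-k)(C\nu)^p.\tag{3.13}$$

*A large error is spread out.* Let $\tau=c_1/\Gamma$, with $c_1$ to be chosen. We may suppose that $\lambda>0$ and $\lambda\ge C_2\Gamma\nu$. Put $v=h_{T^c}/\lambda$, so that $\|v\|=\sqrt n$. By (3.4) and (3.10),
$$\|Bv\|\le C(\nu/\lambda+\|E\|)\sqrt n\le\tau\sqrt n,$$
provided $C_2$ is large and $\Gamma\|E\|$ is small, both in terms of $c_1$.

Let $S$ index the $d$ largest entries of $v$. Then
$$\sigma_d(B)\|v_S\|\le\|Bv\|+C\|v_{S^c}\|,\qquad \|v_{S^c}\|\le v_d^*\sqrt D.$$
Hence $c/\Gamma\le\tau+Cv_d^*$, which gives $v_d^*\ge\tau$ when $c_1$ is small.

Apply (3.6) with $G=B$, $a=0$, $b=0$ and $\mu=\omega=1$. We obtain $\sum_{i\in S}\log_+(1/|v_i|)\le Cn$. Since $t^p\ge1-p\log_+(1/t)$, summing over $S\setminus K$ gives
$$\|h_F\|_p^p\ge\lambda^p(d-k-Cpn).$$
By (3.9) and (3.11), $\|(h-w)_K\|_p^p\le\lambda^p(k+Cpn)$. Substituting both bounds into (3.13),
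$$\lambda^p(d-2k-Cpn)\le(n-k)(C\nu)^p.$$
By (3.8), $\lambda\le C\Gamma\nu$. □

## 3.5 Derivation of the Lower Bound

The following proposition completes the proof of Theorem 3.2.1.

**Proposition 3.5.1.** *With high probability there are $\bar x\in\Sigma$ and $\bar e$ with*
$$\|\bar e\|\le2\sqrt n,\qquad\|\Phi\bar x+\bar e\|\le C\Gamma\sqrt n,$$
*such that every minimizer of (1.1) with $A=\Phi$ and $y=\Phi\bar x+\bar e$ obeys $\|\hat x-\bar x\|\ge c\Gamma\sqrt n$.*

*Proof.* We first work with $B$. The noise will be the image of a large $d$-sparse vector $h$. The main point is to choose $h$ so that this noise has no other representation that is both small and cheap.

Let $\lambda=c_2\Gamma$, where $c_2$ is a small constant fixed in Step 4. Afterwards $p_0$ is decreased so that $\lambda\ge4$. Call a $d$-sparse vector $h\in\mathbb R^D$ *admissible* if
$$\tfrac12\lambda\sqrt n\le\|h\|\le2\lambda\sqrt n,\qquad\tfrac12\sqrt n\le\|Bh\|\le2\sqrt n.$$
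Volume will mean $d$-dimensional Lebesgue measure, summed over all supports.

*Step 1: the admissible vectors have volume at least $c_3^n$.* For small $c_2$, Lemma 3.3.1 gives a set $S$ of size $d$ with $\sigma_{\min}(B_S)\le1/\lambda$. With high probability all columns have norm at least $1/2$, so $\|B_S\|\ge1/\lambda$. By continuity there is $h^0\in\mathbb R^S$ with $\|h^0\|=\lambda\sqrt n$ and $\|Bh^0\|=\sqrt n$. Since $\|B\|\le C$, the ball of radius $c\sqrt n$ around $h^0$ in $\mathbb R^S$ is admissible. Its volume is at least $c_3^n$, where $c_3$ does not depend on $c_2$.

*Step 2: a given vector is rarely bad.* For a given $h$, let $K$ index its $k$ largest entries, with ties broken by a fixed rule. Put $x=-h_K$, as in the usual proof that the null space property is necessary. Call an admissible $h$ *bad* if some $w$ satisfies $Bw=Bh$, $\|w\|\le\|h\|/2$ and
$$\|x+w\|_p^p<2^{-p}\|x\|_p^p+n-k-C_3pn.\tag{3.14}$$

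Let $\omega\ge1$. Fix $h$ in the admissible range of norms, and condition on $Bh=e$, where $\sqrt n/2\le\|e\|\le2\sqrt n$. We claim that, for a suitable $C_3=C_3(\omega)$, the conditional probability that $h$ is bad is $O(\exp(-\omega n))$. The implied constant may depend on $p,\lambda,\omega$, but not on $n,h,e$.

The restriction of $B$ to $h^\perp$ is independent of $e$. Extend it, by an independent Gaussian image of $h$, to a matrix $G$ distributed as $B$. Assume $\|G\|\le C_\omega$.

Let $Bw=Bh$ and $\|w\|\le\|h\|/2$. Write $w=\alpha h+u^0$ with $u^0\perp h$. Then $|\alpha|\le1/2$ and $Gu^0=(1-\alpha)e$. Choose $\alpha_0$ with $|\alpha-\alpha_0|\le\delta$ from a fixed finite $\delta$-net of $[-1/2,1/2]$, and put $u=w-\alpha_0h$. Then
$$\frac{\sqrt n}{4C_\omega}\le\|u^0\|\le\|u\|\le2\lambda\sqrt n,\qquad\|Gu-(1-\alpha_0)e\|\le\delta(2C_\omega\lambda+2)\sqrt n.$$
Choose $\mu=2^j/(4C_\omega)$, $j\ge0$, with $\mu\sqrt n\le\|u\|\le2\mu\sqrt n$. Put $\tau=\exp(-1/p)$, and fix $\delta$ by $\delta(2C_\omega\lambda+2)=\tau/(4C_\omega)$.

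The number of possible pairs $(\alpha_0,\mu)$ does not depend on $n$. For each pair apply Lemma 3.3.2 with
$$a=x+\alpha_0h,\qquad b=(1-\alpha_0)e.$$
Here $a+u=x+w$ and $a_K=(1-\alpha_0)x_K$. Outside the exceptional events, (3.7) gives
$$\|x+w\|_p^p\ge2^{-p}\|x\|_p^p+(4C_\omega)^{-p}(n-k-C_\omega pn),$$
where $p_0$ is small enough for the last bracket to be positive. This excludes (3.14) for large $C_3$, and proves the claim.

*Step 3: some admissible vector is not bad.* For fixed $h$ with $\|h\|\ge\lambda\sqrt n/2$, we have $\Pr(\|Bh\|\le2\sqrt n)\le(C/\lambda)^n$. By Fubini's theorem and $d\le n$, the expected volume of the bad vectors is at most
$$2^D(C\lambda)^d(C/\lambda)^n\,O(\exp(-\omega n))=O\big(C_4^n\exp(-\omega n)\big).$$
Here $C_4$ depends on neither $\omega$ nor $c_2$. Fix $\omega$ so that $C_4\exp(-\omega)\le c_3/2$. By Markov's inequality and Step 1, with high probability there is an admissible $h$ that is not bad.

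*Step 4: the decoder fails at this vector.* Take the signal $x=-h_K$ and the noise $Bh$. The data equal $Bh_{K^c}$. Let $x+w$ minimize $\|z\|_p^p$ subject to $Bz=Bh_{K^c}$. Then $Bw=Bh$ and $\|x+w\|_p^p\le\|h_{K^c}\|_p^p$.

Suppose that $\|w\|\le\|h\|/2$. Since $h$ is not bad, (3.14) fails. Using $\|h_K\|_p^p\ge(k/d)\|h\|_p^p$, $2k\le d$ and (3.9), we obtain
$$\begin{aligned}n-k-C_3pn&\le\|h_{K^c}\|_p^p-2^{-p}\|h_K\|_p^p\\&\le\Big(1-(1+2^{-p})\frac kd\Big)\|h\|_p^p\\&\le\lambda^p(d-2k+Cpn).\end{aligned}$$
By (3.8) this forces $\lambda\ge c_4\Gamma$, where $c_4$ does not depend on $c_2$. Choosing $c_2<c_4$ gives a contradiction. Hence every minimizer has $\|w\|>\|h\|/2\ge\lambda\sqrt n/4$.

Finally, set $\bar x_{T^c}=x$, choose $\bar x_T$ so that $\Phi\bar x\perp\operatorname{range}(\Phi_T)$, and put $\bar e=\sqrt{n/M}\,QBh$. Then
$$\Phi\bar x+\bar e=\sqrt{n/M}\,QBh_{K^c},$$
and the two norm bounds follow. The restriction to $T^c$ of any minimizer of (1.1) solves the problem in Step 4, so its error is at least $\lambda\sqrt n/4$. □

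# CHAPTER 4
# NOISE-BLIND RECOVERY UNDER GENERAL PERTURBATIONS

## 4.1 Worst-Case Perturbations

As in [1, 4], let $\varepsilon_\Phi=\|E\|/\|\Phi\|$ be the relative perturbation. For a general signal $x$, let $r=x-x_T$ be the residual and $r_k$ its best $k$-term approximation.

**Theorem 4.1.1.** *Assume (3.1) and fix $0<p\le p_0$. With high probability the following statements hold.*

*(a) For all $E$ with $\varepsilon_\Phi\le c/\Gamma$, all $x\in\mathbb R^N$ and all $e$, every minimizer of (1.1) with $A=\Phi+E$ and $y=\Phi x+e$ obeys*
$$\|\hat x-x\|\le C\Gamma\big(\|e\|+\varepsilon_\Phi\|x\|+\|r-r_k\|\big).$$

*(b) Suppose $T\ne\emptyset$. For every $0<\varepsilon\le c/\Gamma$ there are a nonzero $x\in\Sigma$ and a rank-one $E$ with $\varepsilon_\Phi\le\varepsilon$ such that, with $e=0$, every minimizer obeys*
$$\|\hat x-x\|\ge c\,\Gamma\varepsilon\|x\|.$$

*Proof.* For (a), apply Proposition 3.4.1 to the signal $x_T+r_k$ and the noise $e+\Phi(r-r_k)$, and use $\|\Phi\|\le C$.

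For (b), take $\bar x$ and $\bar e$ from Proposition 3.5.1. Adding a vector supported on $T$ to the signal shifts every minimizer by the same vector. Since $\|\Phi\bar x+\bar e\|\le C\Gamma\sqrt n\le2\sqrt n/\varepsilon$, we can obtain in this way a signal $x\in\Sigma$ for which $y'=\Phi x+\bar e$ has norm exactly $2\sqrt n/\varepsilon$. Put
$$U=I-\frac{\bar e\,y'^{\top}}{\|y'\|^2},\qquad A=U\Phi.$$
Then $\|U-I\|\le\varepsilon<1$. Thus $U$ is invertible, and $E=(U-I)\Phi$ has rank one with $\varepsilon_\Phi\le\varepsilon$.

Because $Uy'=\Phi x$, the constraint $Az=\Phi x$ is equivalent to $\Phi z=\Phi x+\bar e$. Every minimizer therefore has error at least $c\Gamma\sqrt n$. Finally $\Phi x\neq0$, and (3.5) gives $\|x\|\le C\|\Phi x\|\le C\sqrt n/\varepsilon$. □

**Remark 4.1.1.** Even when the whole support is known, a relative perturbation of order $p^{1/4}\exp(-\sqrt{H/p})$ can cause an error that is a constant fraction of the signal. By (a), perturbations of smaller order cannot.

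## 4.2 Independent Perturbations

The examples above depend on $\Phi$. The next theorem shows that the growth disappears when the signal and the perturbations are chosen independently of $\Phi$ as follows.

**Theorem 4.2.1.** *Assume (3.1) and fix $0<p\le p_0$. Let $x\in\Sigma$ and $e$ be deterministic. Let $E$ be independent of $\Phi$, with independent $\mathcal N(0,\varepsilon^2/M)$ entries, where $0\le\varepsilon\le1$. With high probability, every minimizer of (1.1) with $A=\Phi+E$ and $y=\Phi x+e$ obeys*
$$\|\hat x-x\|\le C(\|e\|+\varepsilon\|x\|),$$
*where $C$ does not depend on $p$.*

*Proof.* First let $E=0$, and use the notation of the proof of Proposition 3.4.1. By (3.10) it suffices to show that $\lambda\le C\nu$. We already know that $\lambda\le C\Gamma\nu$, so we may suppose $0<\nu\le\lambda$. Then $\mu\le\lambda\le2\mu$ for some $\mu=2^j\nu$ with $0\le j\le\log_2(C\Gamma)$.

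Condition on $\Phi_T$. For each such $\mu$, apply Lemma 3.3.2 with $G=B$, $a=x_{T^c}$, $b=\sqrt{M/n}\,Q^\top e$, $\tau=\exp(-1/p)$ and $\omega=1$. Taking $u=h_{T^c}$ in (3.7) gives
$$\|\hat x_{T^c}\|_p^p\ge\sum_{i\in K}\max(|x_i|,\mu)^p+\mu^p(n-k-Cpn).$$
By concavity, $|x_i+w_i|^p\le\max(|x_i|,\mu)^p+p\mu^{p-1}|w_i|$. By (3.11), $\|w_K\|_1\le C\mu n$. Comparing with (3.12),
$$\mu^p(n-k-Cpn)\le(n-k)(C\nu)^p,$$
and hence $\mu\le C\nu$. The failure probability tends to zero uniformly in $x$ and $e$.

For general $\varepsilon$, write $\Phi=A/(1+\varepsilon^2)+E'$. The matrix $E'$ is independent of $A$ and has independent centered Gaussian entries of variance at most $\varepsilon^2/M$. Also $A/\sqrt{1+\varepsilon^2}$ is distributed as $\Phi$, and
$$y=A\,\frac{x}{1+\varepsilon^2}+(e+E'x).$$
Condition on $E'$ and apply the first case. Since $\|E'x\|\le2\varepsilon\|x\|$ with high probability, and $\|x-x/(1+\varepsilon^2)\|\le\varepsilon\|x\|$, the result follows. □

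# CHAPTER 5
# CONCLUSION

For Gaussian matrices satisfying (3.1) and small $p$, the worst-case noise constant of equality-constrained $l_p$ minimization with partially known support has the order $\Gamma$ given by (3.2). Support information reduces it from $R^{1/p}$ to $p^{-1/4}\exp\sqrt{H/p}$. For a nonempty known set, $1/\Gamma$ is the order of the largest relative matrix perturbation that the decoder tolerates. Independent Gaussian perturbations are amplified only by a bounded factor, so random trials do not reveal the worst case.

All statements concern global minimizers. Nothing is claimed about the points returned by iteratively reweighted least squares. That question and the case $N/M\to\infty$ are left for future work.

# LIST OF REFERENCES

[1] T. İnce. (2012). *Nonconvex $l_p$ Minimization for Compressed Sensing under General Perturbations*. Ph.D. thesis, University of Gaziantep.

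[2] N. Vaswani and W. Lu. (2010). Modified-CS: Modifying compressive sensing for problems with partially known support. *IEEE Trans. Signal Process.*, 58 (9) 4595–4607.

[3] L. Jacques. (2010). A short note on compressed sensing with partially known signal support. *Signal Processing*, 90 (12) 3308–3312.

[4] M. A. Herman and T. Strohmer. (2010). General deviants: An analysis of perturbations in compressed sensing. *IEEE J. Sel. Topics Signal Process.*, 4 (2) 342–349.

[5] M. Wang, W. Xu, and A. Tang. (2010). On the performance of sparse recovery via $\ell_p$-minimization. arXiv:1011.5936.

[6] P. Wojtaszczyk. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 10, 1–13.

[7] S. Brugiapaglia and B. Adcock. (2017). Robustness to unknown error in sparse regularization. arXiv:1705.10299.

[8] F. Krahmer, C. Kümmerle, and H. Rauhut. (2018). A quotient property for matrices with heavy-tailed entries and its application to noise-blind compressed sensing. arXiv:1806.04261.

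[9] R. Saab and Ö. Yılmaz. (2010). Sparse recovery by non-convex optimization – instance optimality. *Appl. Comput. Harmon. Anal.*, 29 (1) 30–48. arXiv:0809.0745.

[10] L. Rademacher and C. Shu. (2022). The smoothed complexity of Frank–Wolfe methods via conditioning of random matrices and polytopes. *Math. Stat. Learn.*, 5, 273–310.

[11] Y. Shmalo. (2026). Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249.

[12] S. Wen, C. E. Häggblom, and X. Yang. (2026). Universality of smallest singular values of random row submatrices and phase retrieval problems. arXiv:2611.06736.

[13] K. R. Davidson and S. J. Szarek. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

[14] N. Halko, P. G. Martinsson, and J. A. Tropp. (2011). Finding structure with randomness. *SIAM Review*, 53 (2) 217–288.

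[15] J. D. Blanchard, C. Cartis, and J. Tanner. (2011). Compressed sensing: How sharp is the restricted isometry property? *SIAM Review*, 53 (1) 105–125.

[16] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 46 (5) 2416–2451.

[17] A. M. Frieze. (1990). On the independence number of random graphs. *Discrete Math.*, 81, 171–175.

# APPENDIX A
# DERIVATION OF LEMMA 3.3.1

The lower estimate is a union bound of the kind used in [15]. The upper estimate uses the second moment of a spiked Wishart likelihood ratio, as in [16]. It is then strengthened by concentration, an idea that goes back to Frieze [17].

By Stirling's formula there is $C_1$ such that, for $\eta\le1/4$,
$$\Big|\frac1n\log\binom Dd-H\Big|\le C_1\eta+o(1).\tag{A.1}$$

## A.1 Lower Estimate

Put $q=n-d+1=\eta n+O(1)$. By [14, Proposition A.3], for each $S$ of size $d$ and each $t>0$,
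$$\Pr(\sigma_{\min}(B_S)\le t)\le\exp(q)\,(nt/q)^q.$$
Take $t=\eta\exp(-C_1-2-H/\eta)$ and sum over $S$. By (A.1), the total probability is at most $\exp(-\eta n+o(n))$.

## A.2 Upper Estimate

Now put $t=\sqrt\eta\,\exp(C_1+2-H/\eta)$. For small $\eta_0$ we have $t^2\le\eta$.

*The planted law.* Choose a uniformly random set $S$ of size $d$, and then a uniformly random unit vector $v\in\mathbb R^S$. Call $v$ *regular* if
$$\|v_J\|^2\ge\tfrac1{16}(|J|/n)^3\quad\text{for all }J\subset S\text{ with }|J|\ge\eta^2n.$$
This holds with high probability. Indeed, write $v=g/\|g\|$ with $g$ standard Gaussian. With high probability $\|g\|^2\le2n$. By the Glivenko–Cantelli theorem, simultaneously for all $\beta\in[\eta^2,1]$, at most $\beta n/2$ entries satisfy $|g_i|\le\beta/2$. Hence $\|g_J\|^2\ge\beta^3n/8$ when $|J|=\beta n$.

Let $P_v$ be the law of $G(I-(1-t)vv^\top)$, where $G$ is distributed as $B$. Let $Z_v$ be its density with respect to the law of $B$, and let $Z$ be the average of $Z_v$ over regular $v$. A Gaussian integral in each row gives
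$$\mathbb E\,Z_vZ_{v'}=\big(1-(1-t^2)^2\langle v,v'\rangle^2\big)^{-n/2}.$$
Hence, for independent copies $(S,v)$ and $(S',v')$ and large $n$,
$$\mathbb EZ^2\le4\,\mathbb E\Big[\mathbf 1_{v\text{ regular}}\big(1-(1-t^2)\langle v,v'\rangle^2\big)^{-n/2}\Big].\tag{A.2}$$

*Averaging over $v'$.* Given $v$ and $S'$, we have $\langle v,v'\rangle^2=\|v_{S'}\|^2\xi$, where $\xi$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law. Since $d-3\ge(1-\eta)n$, its density is at most $\sqrt n\,\xi^{-1/2}(1-\xi)^{(1-\eta)n/2}$.

Put $b=(1-t^2)\|v_{S'}\|^2$. For $0\le\xi\le1$,
$$\frac{(1-\xi)^{1-\eta}}{1-b\xi}\le\max\Big(1,\frac\eta{1-b}\Big)^{\eta}.$$
For $b\le1-\eta$ this is Bernoulli's inequality. For $b>1-\eta$ it follows from the weighted arithmetic–geometric mean inequality, applied to
$$1-b\xi=\eta\,\frac{1-b}\eta+(1-\eta)\,\frac{b(1-\xi)}{1-\eta}.$$
Therefore (A.2) gives
$$\mathbb EZ^2\le8\sqrt n\;\mathbb E[\mathbf 1_{v\text{ regular}}W],\qquad W=\max\Big(1,\frac{\eta}{\max(t^2,\|v_{S\setminus S'}\|^2)}\Big)^{\eta n/2}.$$

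*Averaging over $S'$.* Let $j=|S\setminus S'|$. Counting the removed and the added indices gives, for fixed $0<\beta\le1$,
$$\Pr(j\le\beta n)\le\exp\Big(n\big(-H+C_1\eta+2\beta\log(3\gamma/\beta)\big)+o(n)\Big).\tag{A.3}$$
For small $\eta_0$ and large $n$, each of the following three cases contributes at most one to $\mathbb E[\mathbf 1_{v\text{ regular}}W]$.

1. *$W=1$.* This is immediate.
2. *$j\le\eta^2n$.* Here $W\le(\eta/t^2)^{\eta n/2}=\exp(nH-(C_1+2)\eta n)$. By (A.3) the probability is at most $\exp(-nH+(C_1+1)\eta n+o(n))$.
3. *$j>\eta^2n$ and $W>1$.* Regularity gives $\eta^6/16\le(j/n)^3/16\le\|v_{S\setminus S'}\|^2<\eta$. Hence $W\le(16\eta^{-5})^{\eta n/2}\le\exp(nH/2)$. Also $j\le(16\eta)^{1/3}n$, which has probability at most $\exp(-nH/2)$ by (A.3).

It follows that $\mathbb EZ^2\le24\sqrt n$.

*Returning to the Gaussian law.* For $u\in\mathbb R^S\cap v^\perp$ we have $\|v+u\|\ge1$, and the planted matrix maps $v+u$ to $tGv+Gu$. Under $P_v$, the quantity $\sigma_d$ is therefore at most the distance from $tGv$ to the independent subspace $G(\mathbb R^S\cap v^\perp)$. This distance is distributed as $t\chi_q/\sqrt n$.

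So the event $\sigma_d\le2t\sqrt\eta$ has probability at least $1/2$ under every $P_v$, for large $n$. By the Cauchy–Schwarz inequality,
$$\Pr\big(\sigma_d(B)\le2t\sqrt\eta\big)\ge\frac1{4\,\mathbb EZ^2}\ge\frac1{96\sqrt n}.\tag{A.4}$$

The function $\sigma_d$ is 1-Lipschitz in the Frobenius norm. Gaussian concentration gives
$$\Pr(|\sigma_d(B)-\mathbb E\sigma_d(B)|\ge\delta)\le2\exp(-n\delta^2/2).$$
Take $\delta=t\sqrt\eta/2$, which does not depend on $n$. Then (A.4) forces $\mathbb E\sigma_d(B)\le\frac52t\sqrt\eta$ for large $n$. Hence, with high probability,
$$\sigma_d(B)\le3t\sqrt\eta=3\exp(C_1+2)\,\eta\exp(-H/\eta).\qquad\square$$
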